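# Testing and estimating the relation between mean and variance in nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the hypothesis that the conditional variance in a nonparametric regression model is a function $V$ of the conditional mean, where no parametric form of $V$ is assumed. For an $\alpha$-smooth regression function of $d$ variables and a $\beta$-smooth function $V$, we determine the minimax rates for testing this hypothesis and for estimating $V$. The estimation rate is obtained for all $\alpha$, $\beta$ and $d$. Both rates contain the term $n^{-\alpha\beta/(2\alpha+d)}$, which has no counterpart when the variance is regarded as a function of the predictor. This term is identified up to a logarithmic factor, and all other terms up to constants. It remains even if the variance is known at every point. For $\beta\ge1$ its exponent also governs estimation in shrinking neighbourhoods of any given regression function.

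## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent observations from the model

$$Y=m(X)+\sigma(X)\varepsilon,\qquad E[\varepsilon|X]=0,\quad E[\varepsilon^2|X]=1,\tag{1.1}$$

with a predictor in $[0,1]^d$. Generalized linear models, quasi-likelihood and variance stabilizing transformations all assume that the variance depends on the predictor only through the mean [see Carroll and Ruppert (1988) or McCullagh and Nelder (1989)], that is

$$H_0:\ \sigma^2(x)=V(m(x))\quad\text{for some function }V.\tag{1.2}$$

Dette and Wieczorek (2008) constructed a test for the case $V(u)=u^2/c^2$ of a constant coefficient of variation, and pointed out that the relation between $m$ and $\sigma$ had received little attention. Later tests also concern relations of a given parametric form [see Dette, Pardo-Fernández and Van Keilegom (2009) or Escanciano, Pardo-Fernández and Van Keilegom (2018)]. An unknown function $V$ is usually estimated by smoothing squared residuals against fitted values [see Chiou and Müller (1999) or Fryzlewicz (2008)]. Mammen, Rothe and Schienle (2012) give general expansions for such two-step estimates.

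Minimax rates are known when the variance is treated as a function of $x$ [see Wang, Brown, Cai and Levine (2008) and Shen, Gao, Witten and Han (2020) for estimation, and Kotekal and Kundu (2023) for testing]. We are not aware of such results for (1.2), where the argument of the variance function is itself unknown.

Suppose that $m$ and $V$ have Hölder smoothness $\alpha$ and $\beta$. We show that the minimax rate for estimating $V$, in the $L^2$-norm given by the distribution of $m(X)$, is

$$n^{-\beta/(2\beta+1)}+n^{-2\alpha/(4\alpha+d)}+n^{-\alpha\beta/(2\alpha+d)}.\tag{1.3}$$

For testing (1.2) against variance functions of smoothness $s$, in the range (3.1) below, the minimax separation rate is

$$n^{-2s/(4s+d)}+n^{-\alpha\beta/(2\alpha+d)}.\tag{1.4}$$

In both formulas the last term is determined up to a power of $\log n$. It says that $V$ cannot be resolved on a scale finer than the estimation error of $m$, although a large number of independent errors is available for averaging.

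Our test statistic is of the type used by Zheng (1996) and Dette and Wieczorek (2008). Linear corrections and products of independent estimates are familiar from Robins, Li, Tchetgen Tchetgen and van der Vaart (2008) and Newey and Robins (2018). The use of priors with nearly equal moments goes back to Lepski, Nemirovski and Spokoiny (1999). The new ingredients are a multiscale contrast for $V$ and two constructions for the lower bounds. The first produces different functions $V$ with exactly the same variance $V\circ m$. The second shows that the phase of an oscillating $V$ is hidden by small perturbations of any given $m$.

The procedures are defined in Section 2, and the main results are stated in Section 3. Section 4 treats regression functions with a regular range and returns to the constant coefficient of variation. All proofs are given in Section 5.

## 2 Testing for a relation between mean and variance

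We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2([0,1]^d)$, and fix $L\ge10$. Let $\mathcal H^\gamma$ be the class of functions whose derivatives up to order $\lceil\gamma\rceil-1$ are bounded by $L$, the highest ones being Hölder continuous with exponent $\gamma-\lceil\gamma\rceil+1$ and constant $L$. The function $V$ ranges over $\mathcal V$, the class $\mathcal H^\beta$ on $[-1,1]$. Put

$$\delta=n^{-\alpha/(2\alpha+d)},\qquad\bar\delta=\delta(\log n)^2,\qquad\tau_\gamma=n^{-2\gamma/(4\gamma+d)},$$

$$r=n^{-\beta/(2\beta+1)}+\tau_\alpha+\bar\delta^{\beta},\qquad\rho=\tau_s+\bar\delta^{\beta}.\tag{2.1}$$

For $1/\ell\in\mathbb N$, let $\Pi_\ell$ be the orthogonal projection onto the piecewise polynomials of degree less than $\alpha$ on the grid of cubes of side $\ell$, and let $K_\ell$ be its kernel.

The sample is split into six parts of about equal size, and $\mathbb P_j$ denotes the average over part $j=0,\dots,5$. Part 0 yields estimates $\hat m$ of $m$ and $\hat f$ of the density $f$ of $X$, which are specified in Lemma 5.1. We write $e=m-\hat m$ and consider the corrected residual

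$$Z(V)=(Y-\hat m(X))^2-V(\hat m(X))-V'(\hat m(X))\,(Y-\hat m(X)),$$

where the last term is omitted if $\beta\le1$. By Taylor's formula, given part 0,

$$E[Z(V)|X=x]=\sigma^2(x)-V(m(x))+O\big(|e(x)|^{\min(\beta,2)}\big).\tag{2.2}$$

With $\ell\asymp\tau_s^{1/s}$ and the $n_5$ observations of part 5 we define

$$T_n(V)=\frac1{n_5(n_5-1)}\sum_{i\ne j}K_\ell(X_i,X_j)Z_i(V)Z_j(V).\tag{2.3}$$

The hypothesis will be rejected for large values of $T_n(\hat V)$, and it remains to construct $\hat V$.

Let $\mathcal I_k$ be the partition of $[-1,1]$ into $2^k$ intervals of equal length, and choose $k_0$ with $2^{-k_0\beta}\asymp r$. On each interval of $\mathcal I_{k_0}$, let $V^\circ$ be the Taylor polynomial of $V$ of degree $p=\lceil\beta\rceil-1$ at the left end point.

For $\beta>1$ put $\kappa=\min(\beta,2)-1$, and let $k_1\ge0$ be the smallest integer with $2^{-k_1\kappa}\bar\delta\le r$. Let $V_k'$ be the step function which equals, on each interval of $\mathcal I_k$, the value of $V'$ at the left end point. Put $S_{V,0}=V_0'$ and $S_{V,k}=V'_k-V'_{k-1}$, so that $|S_{V,k}|=O(2^{-k\kappa})$.

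The fine components of the slope are numerous but small, and we combine them with coarse estimates of $m$. Choose $\ell_k$ with

$$\ell_k^\alpha\asymp r\,2^{k\kappa}(k+1)^{-2}$$

and define, for $j=2,3$,

$$\tilde m_k^{(j)}(x)=\Pi_{\ell_k}\hat m(x)+\mathbb P_j\Big[K_{\ell_k}(x,X)\frac{Y-\hat m(X)}{\hat f(X)}\Big],$$

$$\hat U_V^{(j)}=V^\circ(\hat m)+\sum_{k=0}^{k_1}S_{V,k}(\hat m)\big(\tilde m_k^{(j)}-\hat m\big).\tag{2.4}$$

These are two conditionally independent and almost unbiased estimates of $V\circ m$. For $\beta\le1$ the sum is omitted. Given a preliminary estimate $\hat g$ of $\sigma^2$, we estimate $\langle\sigma^2,\psi\rangle$ by

$$\hat\Lambda(\psi)=\langle\hat g,\psi\rangle+\mathbb P_4\Big[\frac{(Y-\hat m(X))^2-\hat g(X)}{\hat f(X)}\,\psi(X)\Big].$$

Finally, $\hat V$ is a measurable minimizer over the compact set $\mathcal V$ of

$$\hat M(V)=\big\langle\hat U_V^{(2)},\hat U_V^{(3)}\big\rangle-\hat\Lambda\big(\hat U_V^{(2)}+\hat U_V^{(3)}\big).\tag{2.5}$$

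For $\beta\le1$ we take $\hat g=0$. For $\beta>1$ we take $\hat g=\hat V_1(\hat m)$, where $\hat V_1$ is the estimate for $\beta=1$, computed with part 1 in place of part 4.

## 3 Main results

Let $\mathcal P$ be the set of distributions in model (1.1) with the following properties.

- **(A1)** The density $f$ belongs to $\mathcal H^\alpha$, and $f\ge1/L$.
- **(A2)** The regression function $m$ belongs to $\mathcal H^\alpha$, and $|m|\le1$.
- **(A3)** $\sigma^2\le L$ and $E[\varepsilon^4|X]\le L$.

The error distribution is unknown and may depend on the predictor. Let $\mathcal P_0\subset\mathcal P$ be the subset where (1.2) holds with some $V\in\mathcal V$. The lower bounds involve

$$\underline\delta=\delta(\log n)^{-C_0},$$

where $C_0$ is a sufficiently large constant. We write $\underline r$ and $\underline\rho$ for the quantities in (2.1) with $\underline\delta$ in place of $\bar\delta$. Constants $c,C$ do not depend on $n$ or on the distribution, and all statements refer to sufficiently large $n$.

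**Theorem 3.1.** *For all $\alpha,\beta>0$ and $d\ge1$,*

$$c\,\underline r^2\ \le\ \inf_{\tilde V}\sup_{\mathcal P_0}E\|(\tilde V-V)\circ m\|^2\ \le\ \sup_{\mathcal P_0}E\|(\hat V-V)\circ m\|^2\ \le\ Cr^2,$$*where the infimum is taken over all estimates.*

For the testing problem we assume

$$0<s\le\min(\alpha,\beta,\alpha\beta),\qquad s\le\beta d/2.\tag{3.1}$$

The first bound is the smoothness which $\sigma^2$ inherits under the null hypothesis. The second follows from the first if $d\ge2$. The alternatives are

$$\mathcal P_1(t)=\Big\{P\in\mathcal P:\ \sigma^2\in\mathcal H^s,\ \inf_{V\in\mathcal V}\|\sigma^2-V\circ m\|\ge t\Big\}.$$

The *risk at distance $t$* of a test is the sum of its maximal error probabilities over $\mathcal P_0$ and $\mathcal P_1(t)$.

**Theorem 3.2.** *Assume (3.1) and let $\eta\in(0,1)$.*

*(a) There are constants $C_1,C_2$ such that the test which rejects for $T_n(\hat V)>C_1\rho^2$ has risk at most $\eta$ at distance $C_2\rho$.*

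*(b) There is a constant $c>0$ such that every test has risk at least $1-\eta$ at distance $c\underline\rho$. This remains true if the infimum in the definition of $\mathcal P_1$ is taken over all measurable functions.*

The next result shows that the term $\delta^\beta$ is not caused by any difficulty in estimating the variance.

**Theorem 3.3.** *Let $0<s\le\min(\alpha,\beta,\alpha\beta)$. There are functions $\sigma_n^2\in\mathcal H^s$ such that the following holds in the submodel of $\mathcal P$ with uniform design, standard normal errors and known variance $\sigma^2=\sigma_n^2$.*

*(a) The minimax value of $E\|(\tilde V-V)\circ m\|^2$ under $H_0$ is at least $\underline\delta^{2\beta}$.*

*(b) Every test has risk at least $1-o(1)$ against the alternatives which satisfy $\|\sigma^2-W\circ m\|\ge\underline\delta^\beta$ for all measurable $W$.*

**Remark 3.4.** Consider the case $s=\alpha$ of Theorem 3.2. If

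$$\beta>1+\frac d{4\alpha+d},$$

and in particular if $\beta\ge2$, the separation rate is $\tau_\alpha$. This is the classical rate for testing a simple hypothesis [see Ingster and Suslina (2003)], so nothing is lost in rate by leaving $m$ and $V$ unspecified. Below this threshold the loss is polynomial. For Lipschitz functions $V$, testing (1.2) is as hard as estimating $m$, up to logarithms.

**Remark 3.5.** The first term in (1.3) is the rate for a known regression function. It determines the exponent if and only if $d/\alpha\le\min(2/\beta,\,2\beta-1)$.

For $\alpha\le1$ and $\beta<1$, smoothing the squared residuals over $x$ estimates $\sigma^2$ at the rate $n^{-\alpha\beta/(2\alpha\beta+d)}$, which is polynomially smaller than $\delta^\beta$. In this range the univariate function $V$ is strictly harder to estimate than the $d$-variate function $V\circ m$.

## 4 Further discussion

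### 4.1 Regression functions with a regular range

The lower bounds for the last two terms in (1.3) use regression functions which are nearly constant. We now show that the second term can be reduced when such functions are excluded, whereas for $\beta\ge1$ the exponent of the third cannot.

- **(A4)** $P(m(X)\in I)\ge|I|/L$ for every interval $I\subset[-1/2,1/2]$ of length at least $\bar\delta$.

This holds if $\|m-m_0\|_\infty\le\delta$ and $m_0(X)$ has a density which is at least $2/L$ on $[-1/2,1/2]$. Fix a point $u\in[-1/4,1/4]$ and put

$$r_*=n^{-\beta/(2\beta+1)}+\bar\delta^\beta+\big((\log n)^2/n\big)^{2\alpha/d},\qquad h=2r_*^{1/\beta}.$$

We split the sample anew into $2+\max(p,2)$ parts. One part yields $\hat m$. Each of $\max(p,2)$ further parts yields an estimate $\check m_l$, the least squares polynomial of degree less than $\alpha$ on cubes of side $\ell_*\asymp((\log n)^2/n)^{1/d}$. For the observations of the last part we write $a_{il}=\check m_l(X_i)-u$ and define

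$$R_i=(Y_i-\check m_1(X_i))(Y_i-\check m_2(X_i)),$$

$$t_{ij}=(Y_i-u)\sum_{l\le j}\ \prod_{l'\le j,\,l'\ne l}a_{il'}-(j-1)\prod_{l\le j}a_{il},\qquad j=0,\dots,p.$$

The variable $t_{ij}$ estimates $(m(X_i)-u)^j$ without a bias of first order. Let $\mathrm{av}_k$ denote the average over those $i$ with $\hat m(X_i)\in u+h[5k,5k+3]$. We solve

$$\sum_{j=0}^p\theta_j\,h^{-j}\,\mathrm{av}_k(t_{ij})=\mathrm{av}_k(R_i),\qquad k=0,\dots,p,\tag{4.1}$$

and put $\check V(u)=\theta_0$, or zero if there is no unique solution. Thus $\hat m$ serves only as an instrumental variable.

**Theorem 4.1.**

*(a) For all $\alpha,\beta>0$ we have $\check V(u)-V(u)=O_p(r_*)$, uniformly over the distributions in $\mathcal P_0$ which satisfy (A4).*

*(b) Let $\beta\ge1$, and let $m_0$ be any function with $2m_0\in\mathcal H^\alpha$ and $\|m_0\|_\infty<1$. For every $\eta>0$,*

$$\liminf_{n\to\infty}\ \inf_{\tilde V}\ \sup P\big(|\tilde V(u)-V(u)|\ge\delta^\beta n^{-\eta}\big)\ge\tfrac12,$$

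*where the supremum is taken over the distributions in $\mathcal P_0$ with uniform design, standard normal errors and $\|m-m_0\|_\infty\le\delta$.*

For the known function $m(x)=x_1-1/2$, the usual two-point argument gives the lower bound $n^{-\beta/(2\beta+1)}$. Suppose that $\beta\ge1$ and that either $\alpha\ge d/4$ or $\beta\le2+4\alpha/d$. Then the last term of $r_*$ does not affect the exponent, and the pointwise minimax rate under (A4) is

$$n^{-\min\{\beta/(2\beta+1),\ \alpha\beta/(2\alpha+d)\}+o(1)}.$$

In this range the exponent for a known regression function is attained if and only if $\alpha\ge d/(2\beta-1)$.

### 4.2 Example: a constant coefficient of variation

The proofs of the upper bounds in Section 3 apply without change if $\mathcal V$ is replaced by a closed subset. Take the functions $u^2/c^2$ with $c$ in a compact subset of $(0,\infty)$, and $L$ sufficiently large. With $d=1$, $\alpha=s=2$ and $\beta=4$, we obtain a test for a constant coefficient of variation which detects $L^2$-distances of order $n^{-4/9}$.

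For comparison, the statistic of Dette and Wieczorek (2008) estimates a squared distance with a null standard deviation of order $(n\sqrt g)^{-1}$, where the bandwidth satisfies $g=o(n^{-2/5})$. The corresponding distance is of larger order than $n^{-2/5}$.

**Remark 4.2.** We have not determined the exact logarithmic factor in the term $\delta^\beta$, or the testing rate outside the range (3.1). Under (A4), the cases $\beta<1$ and $\{\alpha<d/4,\ \beta>2+4\alpha/d\}$ are not settled in general. The latter is related to the estimation of a constant variance under a random design [see Aronow and Lopatto (2026)]. Our procedures use the smoothness parameters and $L$, and we have not studied their finite sample behaviour.

## 5 Appendix: proofs

We use three standard properties of the projections. They are uniformly bounded in the supremum norm, $\iint K_\ell^2\le C\ell^{-d}$, and $\|\psi-\Pi_\ell\psi\|_\infty\le C\ell^\gamma$ for $\psi\in\mathcal H^\gamma$ with $\gamma\le\alpha$.

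**Lemma 5.1.** *There are estimates $\hat m$ with values in $[-1,1]$ and $\hat f$ with values in $[1/L,L]$ such that, uniformly over $\mathcal P$, with probability at least $1-n^{-2}$,*

$$\|\hat m-m\|_\infty+\|\hat f-f\|_\infty\le\bar\delta.\tag{5.1}$$

*Proof.* Split part 0 into $\lceil(\log n)^2\rceil$ groups of size $n'\asymp n/(\log n)^2$. In each group compute the piecewise polynomial least squares estimate of $m$ and the projection estimate of $f$ on cubes of side $\asymp(n')^{-1/(2\alpha+d)}$. On a given cube, the usual bias bound and Chebyshev's inequality show that both uniform errors are at most $C(n')^{-\alpha/(2\alpha+d)}\le C\delta\log n$ with probability at least $3/4$. Take pointwise medians over the groups and truncate. Hoeffding's inequality and a union bound over the cubes give the assertion. $\Box$

### 5.1 Proof of the upper bound in Theorem 3.1

Put $A=d/\alpha$, so that $\delta=n^{-1/(2+A)}$ and $\tau_\alpha=n^{-2/(4+A)}$. A comparison of exponents gives

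$$\bar\delta(\bar\delta+n^{-1/3})=o(\tau_\alpha),\qquad\bar\delta/n=o(\tau_\alpha^3).\tag{5.2}$$

In this subsection let $h=r^{1/\beta}$. Then $h\ge\bar\delta$ and $1/h\le nr^2$. For $1<\beta\le2$ we have $2^{k_1}\le C/h$, and for $\beta>2$ we have $2^{k_1}\le C(1+\bar\delta/r)$. By (5.2), in both cases

$$H:=2^{k_0}+2^{k_1}\le Cnr^2.\tag{5.3}$$

For $\beta\le1$, all terms involving $k_1$ or a sum over $k$ are absent.

The loss is bounded, so we may assume (5.1). We condition on parts 0 and 1, and denote the true variance function by $V_*$.

**Decomposition of the contrast.** Write $\tilde m_k^{(j)}=m+b_k+\nu_k^{(j)}$, where $\nu_k^{(j)}$ is centered and

$$b_k=\Pi_{\ell_k}m-m+\Pi_{\ell_k}[(f/\hat f-1)e].$$

For every fixed function $\psi$,

$$\|b_k\|_\infty\le C(\ell_k^\alpha+\bar\delta^2),\qquad E\langle\psi,\nu_k^{(j)}\rangle^2\le\frac{C\|\psi\|^2}n,\qquad E\|\nu_k^{(j)}\|^2\le\frac{C\ell_k^{-d}}n.\tag{5.4}$$

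Accordingly $\hat U_V^{(j)}=U_V+N_V^{(j)}$, with

$$U_V=V^\circ(\hat m)+\sum_kS_{V,k}(\hat m)(e+b_k),\qquad N_V^{(j)}=\sum_kS_{V,k}(\hat m)\nu_k^{(j)}.$$

For $\beta>1$, Taylor's formula yields, uniformly in $V\in\mathcal V$,

$$\|U_V-V\circ m\|_\infty\le C\Big(2^{-k_0\beta}+\bar\delta^{1+\kappa}+2^{-k_1\kappa}\bar\delta+\sum_k2^{-k\kappa}(\ell_k^\alpha+\bar\delta^2)\Big)\le Cr.\tag{5.5}$$

For $\beta\le1$ the left side is at most $C(2^{-k_0\beta}+\bar\delta^\beta)\le Cr$.

Similarly $\hat\Lambda(\psi)=\langle g,\psi\rangle+\zeta(\psi)$, where $g=\hat g+(\sigma^2+e^2-\hat g)f/\hat f$, the functional $\zeta$ is linear, and

$$\|g-\sigma^2\|\le C\big(\bar\delta^2+\bar\delta\|\hat g-\sigma^2\|\big),\qquad E\zeta(\psi)^2\le C\|\psi\|^2/n.\tag{5.6}$$

Put $D_V=U_V-g$ and $N_V=N_V^{(2)}+N_V^{(3)}$. Up to a term which does not depend on $V$,

$$\hat M(V)=\|D_V\|^2+\big\{\langle D_V,N_V\rangle-2\zeta(D_V)\big\}+\big\{\langle N_V^{(2)},N_V^{(3)}\rangle-\zeta(N_V)\big\}.\tag{5.7}$$

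**The first bracket in (5.7).** Write $1_I$ for the indicator of $\{\hat m\in I\}$. All $D_V$ belong to the linear space $\mathcal W$ spanned by $g$, the functions $1_I\hat m^i$ with $I\in\mathcal I_{k_0}$ and $i\le p$, and the functions $1_I(e+b_k)$ with $I\in\mathcal I_k$ and $k\le k_1$. Its dimension is at most $CH$. By (5.6), the squared norm of $\zeta$ on $\mathcal W$ has expectation at most $CH/n$.

For $I\in\mathcal I_k$ let $Q_I$ be the orthogonal projection onto $1_I\mathcal W$. A spanning function of level at least $k$ contributes to only one of these spaces, and each space receives at most $C(k+1)$ further functions. Their dimensions therefore add up to at most $C(k+1)H$. Since $S_{V,k}$ is constant on each $I$, the Cauchy–Schwarz inequality gives

$$|\langle D_V,N_V^{(j)}\rangle|\le C\|D_V\|\sum_k2^{-k\kappa}\Big(\sum_{I\in\mathcal I_k}\|Q_I\nu_k^{(j)}\|^2\Big)^{1/2}.$$

By (5.4) the inner sum has expectation at most $C(k+1)H/n$. Using Minkowski's inequality and (5.3), we see that the first bracket is bounded in absolute value by $\|D_V\|\Xi_1$, where $\Xi_1$ does not depend on $V$ and $E\Xi_1^2\le Cr^2$.

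**The second bracket in (5.7).** For $k\ge k'$,

$$\sup_V\big|\langle S_{V,k}(\hat m)\nu_k^{(2)},S_{V,k'}(\hat m)\nu_{k'}^{(3)}\rangle\big|\le C2^{-(k+k')\kappa}\sum_{I\in\mathcal I_k}\big|\langle1_I\nu_k^{(2)},\nu_{k'}^{(3)}\rangle\big|.$$

By independence and (5.4), the last sum has expectation at most

$$C2^{k/2}\big(E\|\nu_k^{(2)}\|^2/n\big)^{1/2}\le C2^{k/2}\ell_k^{-d/2}/n.$$

The case $k<k'$ is symmetric, and $\zeta(N_V)$ is treated in the same way by means of (5.6). Hence the second bracket is bounded, uniformly in $V$, by a variable $\Xi_2$ with

$$E\Xi_2\le\frac Cn\sum_{k\le k_1}2^{k(1/2-\kappa)}\ell_k^{-d/2}\le\frac{Cr^{-A/2}}n\sum_{k\le k_1}(k+1)^A2^{k\lambda},\qquad\lambda=\frac12-\kappa\Big(1+\frac A2\Big).$$

If $\lambda<0$, this is at most $Cr^2$, because $r\ge\tau_\alpha$. If $\lambda\ge0$, then $\kappa=\beta-1$ and $2^{k_1}\le C/h$, and we obtain

$$\frac{E\Xi_2}{r^2}\le\frac{C(\log n)^{A+1}}{nh^{\beta+3/2+A/2}}=\frac{C(\log n)^{A+1}}{(nh^{2\beta+1})^{1/2}(nh^{2+A})^{1/2}}\le C.$$

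Here we used $nh^{2\beta+1}\ge1$ and $nh^{2+A}\ge(\log n)^{4+2A}$.

**Conclusion.** The inequality $\hat M(\hat V)\le\hat M(V_*)$ implies

$$\|D_{\hat V}\|^2\le C\big(\|D_{V_*}\|^2+\Xi_1^2+\Xi_2\big).$$

Together with (5.5) and (5.6) this yields

$$E\|(\hat V-V_*)\circ m\|^2\le C\big(r^2+\bar\delta^2\|\hat g-\sigma^2\|^2\big).$$

For $\beta\le1$ we have $\bar\delta\le r$, and the assertion follows. For $\beta>1$ the result for $\beta=1$ gives $E\|\hat g-\sigma^2\|^2\le C(n^{-1/3}+\bar\delta)^2$, and the assertion follows from (5.2). $\Box$

### 5.2 Proof of Theorem 3.2(a)

Condition (3.1) implies $r\le C\rho$. We condition on parts 0–4, assume (5.1), and put

$$z(x)=E[Z(\hat V)|X=x],\qquad q=\|\Pi_\ell(fz)\|^2.$$

By (2.2) and (5.2), $\|z-(\sigma^2-\hat V\circ m)\|_\infty\le C\rho$. The statistic $T_n(\hat V)$ has mean $q$. By Hoeffding's decomposition its variance is at most

$$C(q/n+\ell^{-d}/n^2)\le C(q\rho^2+\rho^4).$$

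Thus, with probability at least $1-\eta/4$,

$$|T_n(\hat V)-q|\le q/2+C_\eta\rho^2.\tag{5.8}$$

Under the null hypothesis we have $q\le L^2\|z\|^2$. By Theorem 3.1 and Markov's inequality, $q\le C_\eta'\rho^2$ with probability at least $1-\eta/4$. This determines $C_1$.

Under the alternative, $\|z\|\ge(C_2-C)\rho$, because $\hat V\in\mathcal V$. By (3.1) the function $\sigma^2-\hat V\circ m$ has a bounded Hölder norm of order $s$, and hence $\|z-\Pi_\ell z\|\le C\rho$. Moreover,

$$\sqrt q\,\|\Pi_\ell z\|\ge\langle fz,\Pi_\ell z\rangle\ge L^{-1}\|\Pi_\ell z\|^2-L\|z-\Pi_\ell z\|\,\|\Pi_\ell z\|.$$

It follows that $\sqrt q\ge(C_2/L-C)\rho$. For sufficiently large $C_2$ the test rejects on the event (5.8). $\Box$

### 5.3 Proof of Theorem 3.3

We use the following form of Le Cam's method. Suppose that two priors with variance functions $V_+$ and $V_-$ give data distributions at total variation distance at most $1/2$. Suppose also that the respective losses dominate $\|\tilde V-V_\pm\|_*^2$ for a fixed seminorm. Then the maximal risk is at least $\|V_+-V_-\|_*^2/8$.

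**A staircase with random steps.** Put $K=4\lceil\log n\rceil$ and $N=4K^3$. Let $S$ be a fixed smooth nondecreasing function which equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. On $[-1/2,1/2]^d$ define the radial steps

$$S_l(x)=S\big(N(2-4|x|)-l+1\big),\qquad l=1,\dots,N.$$

They rise one after another as $|x|$ decreases from $1/2$ to $1/4$. For $z\in[-1,1]^K$ put

$$v_z=\sum_{l\le K}z_lS_l+\sum_{K<l\le N}S_l.$$

Let $\omega\in\{-1,1\}^K$. During step $l$, the function $v_\omega$ equals $\pm S_l$ plus an integer with the parity of $l-1$. Therefore

$$\cos(\pi v_\omega)\ \text{ does not depend on }\omega.\tag{5.9}$$

Let $\chi$ be the distribution function of $K$ plus a sum of $K+1$ independent uniform variables on $[0,2K^2]$. Then $\chi=0$ on $(-\infty,K]$, $\chi=1$ on $[3K^3,\infty)$, and $|\chi^{(j)}|\le K^{-2j}$ for $1\le j\le K$. Define

$$F_\pm(v)=v\pm\tfrac14\chi(v)\sin(\pi v/2).$$

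We have $F_\pm'\ge1/2$, and the derivatives of any fixed order are bounded uniformly in $n$.

**The priors.** Choose $\ell\asymp n^{-1/(2\alpha+d)}$ with $1/\ell$ even. Put $h=\ell^\alpha N^{-C_3}$, where $C_3>\lceil\alpha\rceil\max(1,1/\beta)$. Each grid cube, with center $x_j$, receives a type $+$ or $-$ and an independent, uniformly distributed sign vector $\omega$. On this cube we set

$$m(x)=hF_\pm\big(v_\omega((x-x_j)/\ell)\big),\qquad\sigma_n^2(x)=1+c_0h^\beta\cos\big(\pi v_\omega((x-x_j)/\ell)\big).$$

By (5.9), $\sigma_n^2$ depends neither on the signs nor on the types. On cubes of type $\pm$ it equals $V_\pm\circ m$, where

$$V_\pm(u)=1+c_0h^\beta\cos\big(\pi F_\pm^{-1}(u/h)\big).$$

For a small constant $c_0$ we have $V_\pm\in\mathcal V$. The Hölder norms of $m$ and $\sigma_n^2-1$, of orders $\alpha$ and $s$, are at most $ChN^{\lceil\alpha\rceil}\ell^{-\alpha}$ and $Ch^\beta N^{\lceil s\rceil}\ell^{-s}$. Both tend to zero.

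**The types cannot be distinguished.** If $\chi(v_z(x))\ne0$, the first $K$ steps are complete at $x$, and $v_z(x)=v_0(x)+\sum_lz_l$. Since $K$ is a multiple of 4, we obtain

$$F_\pm(v_\omega)=G\Big(\omega,\pm\prod_l\omega_l\Big),\qquad G(z,\varsigma):=v_z+\frac\varsigma4\chi(v_z)\sin(\pi v_0/2).\tag{5.10}$$

For $B\subset\{1,\dots,K\}$ write $\partial_B=\prod_{l\in B}\partial/\partial z_l$. Then $|\partial_BG|\le2$ for $|B|=1$, and $|\partial_BG|\le K^{-2|B|}$ for $|B|\ge2$.

With probability tending to one, every cube contains at most $2n\ell^d$ design points. We condition on such a design and consider one cube. If the regression function there is the rescaled function $hG(z,\varsigma)$, the vector of the $Y_i/\sigma_n(X_i)$ has a density

$$p_{z,\varsigma}=\phi(\,\cdot-\mu(z,\varsigma)),$$

where $\phi$ is the multivariate standard normal density. Since $h\sqrt{n\ell^d}\le CN^{-C_3}=o(K^{-2})$, the Euclidean norm of $\partial_B\mu$ is at most $K^{-2|B|}$ for every nonempty $B$.

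Writing $\phi$ as a $j$-fold convolution shows that its derivative in the directions $a_1,\dots,a_j$ has $L^1$-norm at most $j^{j/2}\prod_i|a_i|$. By the chain rule, $\partial_{\{1,\dots,K\}}p_{z,\varsigma}$ is a sum of such derivatives, one for each of the at most $K^K$ partitions of $\{1,\dots,K\}$. Hence

$$\|\partial_{\{1,\dots,K\}}p_{z,\varsigma}\|_1\le K^K\,K^{K/2}\,K^{-2K}=K^{-K/2}.$$

By (5.10), the mixture densities for the two types differ by

$$2^{-K}\sum_\omega\Big(\prod_l\omega_l\Big)(p_{\omega,+}-p_{\omega,-})=2^{-K}\int_{[-1,1]^K}\partial_{\{1,\dots,K\}}(p_{z,+}-p_{z,-})\,dz,$$

which has $L^1$-norm at most $2K^{-K/2}$. There are at most $n$ cubes, and they are conditionally independent. Any two assignments of types therefore give data distributions at total variation distance at most $nK^{-K/2}+o(1)=o(1)$.

**Separation.** Let $I=[3K^3,3K^3+4]$. Along every ray, $F_\pm(v_\omega)$ takes all values in $I$ within the annulus $1/4\le|x|\le1/2$, and its slope is at most $CN$. Polar coordinates give, for every measurable $W$ and every $\omega$,

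$$\int W^2\big(hF_\pm(v_\omega(x))\big)\,dx\ \ge\ \frac cN\int_IW^2(hu)\,du=:\|W\|_*^2.$$

Both maps $F_\pm$ send $I$ onto itself, and $\chi=1$ on $I$. Up to translation, the restrictions of $\cos(\pi F_\pm^{-1})$ to $I$ are therefore two fixed continuous functions. They differ at $3K^3+5/4$, so that

$$\|V_+-V_-\|_*^2\ge ch^{2\beta}/N.$$

For (a) we compare the assignment of type $+$ to all cubes with that of type $-$ to all cubes. For (b) we compare the first of these with an assignment in which half of the cubes have each type. In the latter case, for every measurable $W$,

$$\|\sigma_n^2-W\circ m\|^2\ge\tfrac12\|V_+-W\|_*^2+\tfrac12\|V_--W\|_*^2\ge\tfrac14\|V_+-V_-\|_*^2.$$

Since $h\asymp\delta N^{-C_3}$ and $N\asymp(\log n)^3$, both assertions follow for sufficiently large $C_0$. $\Box$

### 5.4 Proof of the lower bounds in Theorems 3.1 and 3.2

It suffices to treat each term separately, and the term $\underline\delta^\beta$ is covered by Theorem 3.3. The design is uniform throughout.

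**The term $n^{-\beta/(2\beta+1)}$.** Take $m(x)=x_1$ and normal errors. Perturb $V=1$ by $\asymp1/h$ disjoint smooth bumps of width $h$ and height $\pm ch^\beta$. Neighbouring hypotheses have Kullback–Leibler divergence at most $Cnh^{2\beta+1}$. Assouad's lemma [see Tsybakov (2009), Section 2.7.2] gives the bound with $h\asymp n^{-1/(2\beta+1)}$.

**The terms $\tau_s$ and $\tau_\alpha$.** We use Ingster's argument. Let $\varphi\ne0$ be a smooth odd function with a sufficiently small Hölder norm, supported in $(-1/2,1/2)^d$. With independent random signs $\omega_j$ put

$$w(x)=\ell^\gamma\sum_j\omega_j\varphi((x-x_j)/\ell).$$

Let $Y$ have the conditional density $\phi(y)(1+w(x)q(y))$, where $q$ is bounded and $\int q\phi=0$. Condition (A3) holds because $w\to0$ uniformly. If $w'$ is an independent copy of $w$, the likelihood ratio of the mixture with respect to $w=0$ has second moment

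$$E\Big(1+\langle w,w'\rangle\int q^2\phi\Big)^n\le\exp\big(Cn^2\ell^{4\gamma+d}\big).$$

The total variation distance is thus as small as we wish if $\ell^\gamma$ is a sufficiently small multiple of $\tau_\gamma$.

For testing take $\gamma=s$, $\int yq\phi=0$ and $\int y^2q\phi=1$. Then $m=0$, and $\sigma^2=1+w$ has distance $\|w\|\asymp\tau_s$ from the set of all functions of $m$.

For estimation take $\gamma=\alpha$, $\int yq\phi=1$ and $\int y^2q\phi=\pm1$. Then $m=w$ and $V_\pm(u)=1\pm u-u^2$. Both mixtures are close to the distribution with $w=0$. The law of $m(X)$ does not depend on the signs, and $\|(V_+-V_-)\circ m\|=2\|w\|\asymp\tau_\alpha$. Le Cam's method completes the proof. $\Box$

### 5.5 Proof of Theorem 4.1(a)

We may assume $\|e\|_\infty\le\bar\delta\le h/2$. Put $M=n\ell_*^d\asymp(\log n)^2$. By (A4) and Bernstein's inequality, the following holds with probability tending to one:

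- each average in (4.1) contains at least $cnh$ terms;
- each cube of side $\ell_*$ contains between $cM$ and $CM$ points of each part;
- the normalized Gram matrices of all estimates $\check m_l$ have eigenvalues bounded below.

We condition on $\hat m$ and on such a design. Then the $\check m_l(x)$ are independent, with bias $O(\ell_*^\alpha)$ and variance $O(1/M)$.

Write $a=m(X_i)-u$ and $Ea_{il}=a+b_l$. The expectation of $t_{ij}$ is a polynomial in $b_1,\dots,b_j$. Its constant term is $a^j$, and the coefficient of each $b_l$ is $(j-1)a^{j-1}-(j-1)a^{j-1}=0$. Consequently

$$Et_{ij}=(m(X_i)-u)^j+O(\ell_*^{2\alpha}),\qquad ER_i=V(m(X_i))+O(\ell_*^{2\alpha}).$$

Given the $\check m_l$, the variables belonging to different $i$ are independent, and their conditional variances have bounded expectation. Their conditional means are affine in each $\check m_l(X_i)$ and have variance $O(1/M)$. A sum over $n_c\le CM$ points of one cube therefore has variance at most $C(n_c+n_c^2/M)\le Cn_c$.

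Different cubes are independent, so every average in (4.1) has variance at most $C/(nh)$. Since $\ell_*^{2\alpha}+(nh)^{-1/2}\le Ch^\beta$, we obtain

$$\mathrm{av}_k(t_{ij})=h^j\Gamma_{kj}+O_p(h^\beta),\qquad\mathrm{av}_k(R_i)=\sum_j\theta_j^*\Gamma_{kj}+O_p(h^\beta),\tag{5.11}$$

where $\Gamma_{kj}=\mathrm{av}_k\{((m(X_i)-u)/h)^j\}$ and $\theta_j^*=h^jV^{(j)}(u)/j!$.

The determinant of $\Gamma$ is an average of Vandermonde determinants whose $k$th node lies in $[5k-1/2,5k+7/2]$. It is therefore at least 1, and $\Gamma^{-1}$ is bounded. By (5.11), the matrix of the system (4.1) is $\Gamma+O_p(h^{\beta-p})=\Gamma+o_p(1)$. Because $h^{-j}\theta_j^*$ is bounded, the vector $\theta^*$ solves (4.1) up to $O_p(h^\beta)$. Hence $\check V(u)-V(u)=O_p(h^\beta)=O_p(r_*)$. $\Box$

### 5.6 Proof of Theorem 4.1(b)

We need the following result of Féray, Méliot and Nikeghbali (2016, Theorem 9.1.7). If $J$ random variables are bounded by $B$ and have a dependency graph of maximal degree $D$, then the $k$th cumulant of their sum is at most

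$$2^{k-1}k^{k-2}J(D+1)^{k-1}B^k\tag{5.12}$$

in absolute value.

**The priors.** Put $\gamma=\eta/(3\beta)$, $a=\delta n^{-\gamma}$, $h=\delta n^{-2\gamma}$ and $\ell\asymp n^{-1/(2\alpha+d)}$. Let $(\varphi_j)$ be a partition of unity formed by translates of a smooth, nonnegative, compactly supported function, rescaled to the grid of side $\ell$. Let the $\xi_j$ be independent with a fixed $C^\infty$ density supported in $[-1,1]$. Define

$$m=m_0+a\sum_j\xi_j\varphi_j,\qquad V_\theta(t)=1+c_0h^\beta\cos\big((t-u)/h+\theta\big).$$

For small $c_0$ these functions satisfy the restrictions of the theorem. We have $V_0(u)-V_\pi(u)=2c_0h^\beta\ge2\delta^\beta n^{-\eta}$. It therefore suffices to show that the total variation distance between the mixtures $P_0$ and $P_\pi$ tends to zero.

Put $y_i=Y_i-m_0(X_i)$, $\mu_i=m(X_i)-m_0(X_i)$ and $w_i=V_\theta(m(X_i))-1$. Since $\beta\ge1$, we have $|\mu_i|,|w_i|\le a$. The density of $P_\theta$ with respect to the model with mean $m_0$ and variance 1 is

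$$\mathcal L(\theta)=E_\xi\exp\Big(\sum_cU_c\Big),\qquad U_c=\sum_{X_i\in c}\Big\{\frac{y_i^2}2-\frac{(y_i-\mu_i)^2}{2(1+w_i)}-\frac12\log(1+w_i)\Big\}.$$

Here $c$ runs over the at most $n$ grid cubes. Each $U_c$ depends on $\theta$ and on a bounded number of the $\xi_j$.

The operator

$$\mathcal D=\sum_j\frac\partial{\partial\xi_j}-\frac ah\,\frac\partial{\partial\theta}$$

satisfies $\mathcal Dw_i=0$ and $\mathcal D\mu_i=a$, because $\sum_j\varphi_j=1$. Hence

$$\mathcal DU_c=a\sum_{X_i\in c}\frac{y_i-\mu_i}{1+w_i},\qquad\mathcal D^2U_c=-a^2\sum_{X_i\in c}\frac1{1+w_i},\qquad\mathcal D^3U_c=0.$$

**Each cube contributes little.** We claim that, with $P_0$-probability tending to one,

$$\max_{c,\ j\le2}\ \sup_{\xi,\theta}|\mathcal D^jU_c|\le n^{-\gamma/2}.\tag{5.13}$$

Condition on the true regression function and on a design with at most $2n\ell^d\le C\delta^{-2}$ points in each cube. The case $j=2$ is then immediate. The summands of $U_c$ equal

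$$\mu_iy_i+w_i(y_i^2-1)/2+O\big(a^2(1+y_i^2)\big).$$

For fixed $(\xi,\theta)$ they are independent, with mean $O(a^2)$ and subexponential norm $O(a)$. The same holds for the summands of $\mathcal DU_c$. Since $\delta^{-2}a^2=n^{-2\gamma}$, Bernstein's inequality shows that either sum exceeds $n^{-\gamma/2}/2$ in absolute value with probability smaller than any power of $1/n$.

On the event $\max_i|y_i|\le n$, both sums are Lipschitz in their boundedly many arguments, with constants polynomial in $n$. A union bound over the cubes and a grid of polynomial size proves (5.13).

**The phase cannot be detected.** Fix data satisfying (5.13), and let $\kappa_k(\theta)$ be the cumulants of $\sum_cU_c$ under the law of $\xi$. The dependency graph has bounded degree, so (5.12) gives

$$|\kappa_k(\theta)|/k!\le n(Cn^{-\gamma/2})^k.$$

The cumulant series thus has radius of convergence larger than 1. By analytic continuation, $\log\mathcal L(\theta)=\sum_k\kappa_k(\theta)/k!$. For a fixed integer $K>4/\gamma$, the terms with $k>K$ add up to $o(1)$, uniformly in $\theta$.

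Let $G$ be a product of at most $K$ of the $U_c$, and put $\Psi(\theta)=E_\xi G$. For every fixed $q$,

$$\Big(\frac ah\Big)^q\Psi^{(q)}(\theta)=E_\xi\Big[\Big(\sum_j\frac\partial{\partial\xi_j}-\mathcal D\Big)^qG\Big].$$

The operators commute, and $G$ involves boundedly many $\xi_j$. We expand the power and move the derivatives $\partial/\partial\xi_j$ to the prior density by partial integration. By (5.13) the right side is then bounded by a constant depending on $q$ and $K$. Thus $|\Psi^{(q)}|\le Cn^{-q\gamma}$, and since $\Psi$ is periodic,

$$|\Psi(\pi)-\Psi(0)|\le Cn^{-q\gamma}.$$

For $k\le K$, the cumulant $\kappa_k$ is a signed sum of $O(n^K)$ products of at most $K$ such moments, each bounded by 1. Choosing $q>(K+1)/\gamma$ gives $\kappa_k(\pi)-\kappa_k(0)=o(1)$. Therefore $\mathcal L(\pi)/\mathcal L(0)\to1$ in $P_0$-probability, and the total variation distance $E_{P_0}(1-\mathcal L(\pi)/\mathcal L(0))_+$ tends to zero. $\Box$
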